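\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}

\def\M{{\mathcal{M}}}
\def\N{{\mathbb{N}}}
\def\Q{{\mathbb{Q}}}
\def\R{{\mathbb{R}}}
\def\U{{\mathcal{U}}}
\def\RR{{\mathcal{R}}}
\def\Bor{{\mathrm{Borel}}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\allowdisplaybreaks

\title{Convexity or Universality: A Dichotomy for Nonconvex Variational Problems with Integral Constraints in Separable Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a dichotomy for Carath\'eodory control systems on a nonatomic finite measure space, with controls in a Polish space and an integral constraint in a separable Banach space. In the first case, every problem on the system that has a closed convex constraint set and satisfies the usual boundedness and compactness hypothesis is solvable when feasible and has a convex value function. In the second case, a two-valued subsystem, with a suitable cost and a closed subspace as constraint set, is universal. Through its right-hand side alone it reproduces, up to homeomorphism, every problem on a Polish space whose objective and finitely many equality constraints are continuous and $[0,1]$-valued. Universality occurs already for $0$--$1$ controls on the unit interval with countably many polynomial moment constraints. We deduce that in infinite dimensions, when no constraint qualification is imposed, all the problems considered admit a Borel multiplier rule, of whatever form, if and only if the measure space is saturated. The weak$^*$ analogues hold in dual spaces.
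\end{abstract}

\section{Introduction}
A resource $x$ in an ordered Banach space $E$ is allocated optimally among the agents of a measure space $(T,\Sigma,\mu)$ by solving
\begin{equation}
\label{P}
\begin{aligned}
& \inf_{f\in L^1(\mu,E)}\int_T\varphi(t,f(t))d\mu \\
& \text{s.t. $\int_Tf(t)d\mu=x$ and $f(t)\in E_+$ a.e.\ $t\in T$.}
\end{aligned}
\tag{$\mathrm{P}$}
\end{equation}
Aumann and Perles \cite{ap65} showed that for $E=\R^n$ and nonatomic $\mu$ this problem behaves like a convex one even when $\varphi$ is not convex. The reason is the Lyapunov convexity theorem, which is false in infinite dimensions; see \cite[Chapter IX]{du77}.

The theorem is restored in infinite-dimensional separable Banach spaces exactly when the measure space is saturated; see \cite{gp13,ks13,po08,sy08}. Building on this and on \cite{ks14,sa17}, Sagara \cite{sa19} treated general integral constraints over saturated spaces. He obtained the existence of solutions, the convexity of the value function and, under an interiority condition, the maximum principle. He argued that saturation is indispensable both for the existence and for the characterization of solutions, and established a converse for existence. The converses in this literature exhibit one nonconvex range or one unsolvable problem. They leave open whether a weaker theory survives on nonsaturated spaces such as the Lebesgue interval. They also do not say what can be expected of a given control system.

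The purpose of this paper is to show that there is nothing between the convex theory and arbitrary behavior. Our main result, Theorem \ref{dich}, concerns a single Carath\'eodory system on any nonatomic finite measure space, with a Polish control space and values in a separable Banach space. Exactly one of the following holds.
\begin{enumerate}[(i)]
\item Under the boundedness and compactness hypothesis of \cite{sa19}, every problem on the system or on a subsystem, with a closed convex constraint set, is solvable when feasible. Its value function is convex, and an asymptotic maximum principle characterizes its solutions.
\item The problem of switching between two suitable controls, with a suitable cost and a closed subspace as constraint set, is \textit{universal}. This means that every parametric problem $\inf\{c(z)\mid z\in Z,\ g(z)=s\}$, with $Z$ Polish and $(c,g):Z\to[0,1]^{1+k}$ continuous, appears up to homeomorphism when the right-hand side runs through some $k$-dimensional affine subspace.
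\end{enumerate}
In case (ii) every Polish space is a solution set, the value function is not Borel, and no Borel condition on a multiplier from a standard Borel space characterizes optimality. This gives a converse for the characterization of solutions: in infinite dimensions and without constraint qualifications, such multiplier rules are always available if and only if the measure space is saturated (Theorem \ref{sat}). Analytic data do not help. Nor does the special form of \eqref{P}: on the Lebesgue interval, in any infinite-dimensional separable Banach lattice, its solution set can be any Polish space (Theorem \ref{AP}).

The proof has three steps. We represent an arbitrary Polish space as the set of $0$--$1$ solutions of countably many linear equations (Lemma \ref{model}). We use the classical Lyapunov theorem to rewrite these equations with coefficients from any prescribed dense subspace of $L^1$ (Lemma \ref{transfer}). Finally, we show that whenever convexity or compactness fails, two ordinary controls generate such a dense subspace (Theorem \ref{conv}).

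For a single vector measure, the role of dense subspaces is due to Kingman and Robertson \cite{kr68} and Knowles \cite{kn75}, the closest earlier work. The notion of universality is modeled on the finite-dimensional theorems of Mn\"ev \cite{mn88} and of De Loera and Onn \cite{do06}. The use of non-Borel sets to exclude a characterization is familiar from other fields; see \cite{frw11,tv21}.

\section{Preliminaries}
\subsection{Control Systems and Integral Constraints}
Throughout, $(T,\Sigma,\mu)$ is a complete, nonatomic, finite measure space with $\mu(T)>0$, $E$ is a separable Banach space, and $X$ is a Polish space. For $S\in\Sigma$ we write $L^1_S$ and $L^\infty_S$ for the Lebesgue spaces over $S$. We denote by $\Sigma_S(\mu)$ the measurable subsets of $S$ modulo null sets, with the metric $\mu(A\triangle A')$. The space $\M(T,X)$ of classes of measurable maps $T\to X$ carries the topology of convergence in measure. A function on $T\times X$ is \textit{Carath\'eodory} if it is measurable in the first variable and continuous in the second. Such a function is jointly measurable.

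A \textit{primitive} is a quartet $(\varphi,\Phi,U,C)$ subject to the following hypotheses.
\begin{description}
\item[$\mathbf{(H_1)}$] $\Phi:T\times X\to E$ is Carath\'eodory, and $U:T\twoheadrightarrow X$ has nonempty values and graph in $\Sigma\otimes\Bor(X)$.
\item[$\mathbf{(H_2)}$] $\varphi:T\times X\to\R$ is Carath\'eodory.
\item[$\mathbf{(H_3)}$] The sets $\Gamma(t)=\{(\varphi(t,a),\Phi(t,a))\mid a\in U(t)\}\subset\R\times E$ are weakly compact and are bounded in norm by an integrable function of $t$.
\item[$\mathbf{(H_4)}$] $C\subset E$ is nonempty, closed, and convex.
\end{description}
Hypotheses $\mathrm{(H_1)}$--$\mathrm{(H_3)}$ are those of the existence theorem in \cite{sa19}, except that we take $X$ Polish. A pair $(\Phi,U)$ satisfying $\mathrm{(H_1)}$ is a \textit{system}. A \textit{control} is a map $u\in\M(T,X)$ with $u(t)\in U(t)$ a.e. We write $\Phi_u(t)=\Phi(t,u(t))$ and $\varphi_u(t)=\varphi(t,u(t))$. For $x\in E$ the problem is
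\begin{equation}
\label{Px}
V(x):=\inf_{u\in\U_x}\int_T\varphi_ud\mu,\qquad
\U_x:=\Bigl\{\text{controls }u\Bigm|\int_T\Phi_ud\mu\in C+x\Bigr\},
\tag{$\mathrm{P}_x$}
\end{equation}
with $\inf\emptyset=+\infty$ and $\mathrm{dom}\,V=\{x\mid\U_x\ne\emptyset\}$. Its \textit{Hamiltonian} is
$$
H(t,x^*)=\max_{a\in U(t)}\{\langle x^*,\Phi(t,a)\rangle-\varphi(t,a)\}.
$$

We use the projection and selection theorems in the following form; see \cite[Theorems III.22 and III.23]{cv77}.

\begin{prop}
\label{sel}
If $M\in\Sigma\otimes\Bor(X)$, then the projection $T_M$ of $M$ to $T$ belongs to $\Sigma$, and $M$ contains the graph of a measurable map $T_M\to X$.
\end{prop}

\subsection{Polish Spaces and Analytic Sets}
The following facts are in \cite[Sections 3, 4, and 14]{ke95}. Every Polish space embeds in the Hilbert cube, and embeds in $\R^\N$ as a closed set. A Polish subspace of a Polish space is a $G_\delta$ set. We count the empty set as Polish. A \textit{standard Borel space} is a measurable space isomorphic to a Polish space with its Borel sets.

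A subset of a Polish space is \textit{analytic} if it is a continuous image of a Polish space. Analytic sets are stable under countable unions and intersections, and projections of Borel sets are analytic. There is a non-Borel analytic subset of $[0,1]$, and by Suslin's theorem its complement is not analytic. A function $W$ is \textit{lower semianalytic} if $\{W<r\}$ is analytic for every $r\in\R$.

\subsection{Lyapunov Convexity Theorem and Thin Systems}
We need only the finite-dimensional Lyapunov theorem; see \cite{li66}.

\begin{prop}
\label{lyp}
Let $S\in\Sigma$, let $f_1,\dots,f_n\in L^1_S$, and let $w:S\to[0,1]$ be measurable. Then there is a measurable $A\subset S$ with $\int_Af_id\mu=\int_Swf_id\mu$ for $i=1,\dots,n$.
\end{prop}

For controls $u,v$ with $\Phi_u,\Phi_v$ Bochner integrable and for $S\in\Sigma$, put
$$
D_S(u,v)=\{\langle x^*,\Phi_v-\Phi_u\rangle|_S\mid x^*\in E^*\}\subset L^1_S.
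$$

\begin{dfn}
The system $(\Phi,U)$ is \textit{thin} if $D_S(u,v)$ is not dense in $L^1_S$ for any such $u,v$ and any $S$ with $\mu(S)>0$.
\end{dfn}

The measure space is \textit{saturated} if $L^1_S$ is nonseparable whenever $\mu(S)>0$. The functions in $D_S(u,v)$ are measurable for the countably generated $\sigma$-algebra induced by $\Phi_v-\Phi_u$, so $D_S(u,v)$ is separable. Hence \textit{every system on a saturated space is thin}.

\begin{rem}
The term comes from \cite{kr68}. By \cite{kr68,kn75}, the corresponding condition on one vector measure is equivalent to the weak compactness and convexity of the ranges of all its restrictions. Thin systems with infinite-dimensional range also exist without saturation. An example is $\Phi(t,a)=af(t_1)$ with $U(t)=X=\{0,1\}$ on the Lebesgue square, for any Bochner integrable $f$.
\end{rem}

\section{Universality of Moment Problems}
\subsection{Polish Spaces as Solution Sets}
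A \textit{dyadic step function} is a finite linear combination of indicators of dyadic subintervals of $[0,1]$.

\begin{lem}
\label{model}
Let $Z$ be a Polish space and let $h_0,h_1,\ldots:Z\to[0,1]$ be continuous. There are dyadic step functions $\sigma_n,\kappa_j$, numbers $\beta_n$, and a homeomorphism $z\mapsto w^z$ of $Z$ onto
$$
\Bigl\{w\in L^1[0,1]\Bigm| w\in\{0,1\}\text{ a.e.},\ \int_0^1\sigma_nw\,dt=\beta_n\text{ for all }n\in\N\Bigr\}
$$
such that $\int_0^1\kappa_jw^zdt=h_j(z)$ for all $j$ and $z$.
\end{lem}

\begin{proof}
Embed $Z$ in the Hilbert cube $K$ by a map whose coordinates include the $h_j$. Then the $h_j$ extend to coordinate functions of $K$. Since $Z$ is a $G_\delta$ set, $Z=\bigcap_{i\in\N}\{d_i>0\}$ for some continuous $d_i:K\to[0,1]$. For $r,t,q\in[0,1]$ define
$$
\Theta(r,t)=
\begin{cases}
1 & \text{if $r>0$ and $\lfloor t/r\rfloor$ is even},\\
0 & \text{if $r>0$ and $\lfloor t/r\rfloor$ is odd},\\
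1/2 & \text{if $r=0$},
\end{cases}
\qquad \theta_q(r)=\int_0^q\Theta(r,t)dt.
$$
The map $r\mapsto\Theta(r,\cdot)$ is continuous from $(0,1]$ to $L^1[0,1]$, and $|\theta_q(r)-q/2|\le r/2$. Hence $\theta_q$ is continuous on all of $[0,1]$.

Let $\mathcal{L}$ be a countable dense subset of $C(K)$ which is a vector lattice over $\Q$ and contains $1$, all $h_j$, and all $\theta_q\circ d_i$ with $q$ dyadic. Put $\mathcal{H}=\{h\in\mathcal{L}\mid 0\le h\le1\}$. Label the intervals $(2^{-n},2^{1-n})$, $n\ge1$, by the elements of the disjoint union $\mathcal{H}\sqcup\N$, and rescale each of them affinely to $(0,1)$. A function $w$ on $[0,1]$ thereby becomes a family of functions $w_h$ ($h\in\mathcal{H}$) and $w_i$ ($i\in\N$) on $(0,1)$. Write $\ell(h)=\int_0^1w_hdt$ and impose
\begin{gather}
\ell(1)=1,\qquad \ell(h+h')=\ell(h)+\ell(h')\quad(h,h',h+h'\in\mathcal{H}),\label{e1}\\
\int_0^qw_hdt=\ell(h\wedge q),\qquad \int_0^qw_idt=\ell(\theta_q\circ d_i),\label{e2}
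\end{gather}
where \eqref{e2} is required for all $h\in\mathcal{H}$, $i\in\N$, and dyadic $q\in[0,1]$. These are countably many equations of the stated form. Let $\kappa_j$ represent the functional $w\mapsto\ell(h_j)$.

Let $w$ be a solution with $0\le w\le1$. For $h\in\mathcal{L}$ with $h\ge0$, the number $n\ell(h/n)$ is independent of the integer $n>\|h\|_\infty$ by \eqref{e1}, and it is additive and nonnegative in $h$. Thus $\ell$ extends to a positive $\Q$-linear functional on $\mathcal{L}$ with $\ell(1)=1$. It satisfies $|\ell(h)|\le\|h\|_\infty$, so it is given by a probability measure $\lambda$ on $K$. Since $\int(h\wedge q)d\lambda=\int_0^q\lambda\{h>t\}dt$, equations \eqref{e2} yield, for a.e.\ $t$,
$$
w_h(t)=\lambda\{h>t\},\qquad w_i(t)=\int_K\Theta(d_i(z),t)\lambda(dz).
$$

Suppose that $w$ is $\{0,1\}$-valued. The first formula shows that every $h\in\mathcal{H}$ is $\lambda$-a.e.\ constant. As $\mathcal{H}$ is countable and separates points, $\lambda=\delta_z$ for some $z\in K$. The second formula then forces $d_i(z)>0$ for all $i$, that is, $z\in Z$. Thus $w=w^z$, where
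$$
w^z_h=\chi_{(0,h(z))},\qquad w^z_i=\Theta(d_i(z),\cdot).
$$
Conversely, for every $z\in Z$ this $w^z$ is a $\{0,1\}$-valued solution, with $\ell(h)=h(z)$. Each component of $w^z$ depends $L^1$-continuously on $z\in Z$, and hence so does $w^z$. The inverse is continuous because $\ell(h)$ is continuous in $w$ and $\mathcal{H}$ generates the topology of $K$.
\end{proof}

\subsection{Constraints from a Dense Subspace}
In this subsection $S\in\Sigma$ has positive measure, $L^1_S$ is separable, and $D$ is a dense linear subspace of $L^1_S$. Approximating the coefficients of Lemma \ref{model} by elements of $D$ would not preserve the solution set. Instead we reproduce them exactly on a sub-$\sigma$-algebra adapted to $D$.

\begin{lem}
\label{transfer}
There are a measurable $\tau:S\to[0,1]$, carrying $\mu$ to a multiple of the Lebesgue measure, and a countable $D_0\subset D$ with the following properties.
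\begin{enumerate}[\rm(i)]
\item A function in $L^\infty_S$ annihilates $D_0$ if and only if it equals $w\circ\tau$ a.e.\ for some $w\in L^\infty[0,1]$.
\item For every dyadic step function $\sigma$ there is $\hat\sigma\in D$ such that $\int_S\hat\sigma\,(w\circ\tau)d\mu=\int_0^1\sigma w\,dt$ for all $w\in L^\infty[0,1]$.
\end{enumerate}
\end{lem}

\begin{proof}
We may assume $\mu(S)=1$. Fix a dense sequence $\{\phi_i\}$ in $L^1_S$. Starting from $\mathcal{P}_0=\{S\}$, we construct partitions $\mathcal{P}_n$ of $S$ into $2^n$ cells of equal measure.

Suppose that $\mathcal{P}_n$ is given, and let $P_n$ be the associated conditional expectation. The space $P_n(D)$ is dense in the finite-dimensional range of $P_n$, hence equal to it. So $P_n$ has a linear right inverse $R_n$ on its range with values in $D$. The operator $I-R_nP_n$ is a bounded projection onto $\ker P_n$ that maps $D$ into $D$. Therefore $D\cap\ker P_n$ is dense in $\ker P_n$. For $A\in\mathcal{P}_n$ and $i\le n$, choose $f_A,\eta_{n,i}\in D$ with
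$$
P_nf_A=\chi_A,\qquad P_n\eta_{n,i}=0,\qquad \|\eta_{n,i}-(\phi_i-P_n\phi_i)\|_1<2^{-n}.
$$
Only finitely many functions have been chosen up to this stage. By Proposition \ref{lyp}, each cell can be cut into two parts which halve its measure and the integral over it of each of these functions. Label the parts $0$ and $1$. They form $\mathcal{P}_{n+1}$.

Let $\tau(t)$ be the number whose binary digits are the successive labels of $t$. Then $\tau$ is uniformly distributed, and up to null sets the cells are the preimages of the dyadic intervals. By martingale convergence, $P_n$ converges strongly on $L^1_S$ to the conditional expectation $P$ given $\tau$. If $f$ was chosen at stage $n$, the halving gives $P_mf=P_nf$ for all $m\ge n$. Consequently
$$
Pf_A=\chi_A,\qquad P\eta_{n,i}=0,\qquad \lim_{n\to\infty}\eta_{n,i}=\phi_i-P\phi_i.
$$
The first identity gives (ii). Put $D_0=\{\eta_{n,i}\mid i\le n\}$. By the second identity, every $w\circ\tau$ annihilates $D_0$. If $\tilde w\in L^\infty_S$ annihilates $D_0$, the third gives $\int_S(\tilde w-P\tilde w)\phi_id\mu=0$ for all $i$, so $\tilde w=P\tilde w$. This proves (i).
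\end{proof}

The next result provides one moment problem that contains all others.

\begin{thm}
\label{univ}
Let $\mu(S)>0$, let $L^1_S$ be separable, and let $D\subset L^1_S$ be a dense linear subspace. There are $F_0,F_1,\ldots\in D$ with the following property. For every $k\in\N$, every Polish space $Z$, and every continuous $(c,g):Z\to[0,1]\times[0,1]^k$, there are an affine map $s\mapsto w_s$ from $\R^k$ to $L^\infty_S$ and a homeomorphic embedding $z\mapsto A_z$ of $Z$ in $\Sigma_S(\mu)$ such that $\int_{A_z}F_0d\mu=c(z)$ and, for every $s\in\R^k$,
\begin{equation}
\label{e3}
\Bigl\{A\in\Sigma_S(\mu)\Bigm|\int_AF_nd\mu=\int_Sw_sF_nd\mu\ \ \forall n\ge1\Bigr\}=\{A_z\mid g(z)=s\}.
\end{equation}
Moreover, $s\mapsto(\int_Sw_sF_nd\mu)_{n\ge1}$ is injective.
\end{thm}

\begin{proof}
Let $Y=[0,1]\times[0,1]^\N\times\R^\N$, with points $(r,y,\omega)$ and a countable base $\{O_n\}_{n\ge1}$. Define $\mathcal{Z}\subset[0,1]\times Y$ through its sections $\mathcal{Z}_\gamma$. Put $\mathcal{Z}_0=\mathcal{Z}_1=Y$ and
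$$
\mathcal{Z}_\gamma=Y\setminus\bigcup_{n:\,\varepsilon_n=1}O_n\quad\text{if }\gamma=\frac13+\sum_{n\ge1}\varepsilon_n3^{-n-1},\ \varepsilon_n\in\{0,1\},
$$
and let the other sections be empty. Then $\mathcal{Z}$ is closed, hence Polish, and every closed subset of $Y$ is one of its sections.

Apply Lemma \ref{model} to $\mathcal{Z}$ with $h_0=r$, $h_1=\gamma$, and $h_{j+1}=y_j$ for $j\ge1$, and then apply Lemma \ref{transfer}. For $\zeta\in\mathcal{Z}$ put $A_\zeta=\{w^\zeta\circ\tau=1\}$. By the two lemmas, $\zeta\mapsto A_\zeta$ is a homeomorphism of $\mathcal{Z}$ onto the set of $A\in\Sigma_S(\mu)$ satisfying
\begin{equation}
\label{e4}
\int_A\eta\,d\mu=0\quad(\eta\in D_0),\qquad \int_A\hat\sigma_nd\mu=\beta_n\quad(n\in\N),
\end{equation}
and $\int_{A_\zeta}\hat\kappa_jd\mu=h_j(\zeta)$. Let $F_0=\hat\kappa_0$, and let $F_1,F_2,\dots$ list $D_0$, the $\hat\sigma_n$, and the $\hat\kappa_j$ with $j\ge1$. Since $\mathcal{Z}_0=\mathcal{Z}_1=Y$, for each $i\ge0$ there is $\zeta_i\in\mathcal{Z}$ with $h_j(\zeta_i)=\delta_{ij}$ for all $j\ge1$. Let $\chi_i$ be the indicator of $A_{\zeta_i}$.

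Now let $(Z,c,g)$ be given, and let $\omega:Z\to\R^\N$ be a closed embedding. The map $z\mapsto(c(z),(g(z),0,0,\dots),\omega(z))$ is a closed embedding in $Y$. Its image is therefore a section $\mathcal{Z}_\gamma$. We identify $Z$ with $\{\gamma\}\times\mathcal{Z}_\gamma$, which defines $A_z$. Put
$$
w_s=\chi_0+\gamma(\chi_1-\chi_0)+\sum_{i=1}^ks_i(\chi_{i+1}-\chi_0).
$$
This is an affine combination of indicators of solutions of \eqref{e4}, and
$$
\Bigl(\int_Sw_s\hat\kappa_jd\mu\Bigr)_{j\ge1}=(\gamma,s_1,\dots,s_k,0,0,\dots).
$$
Hence the equations in \eqref{e3} say precisely that $A=A_\zeta$ for some $\zeta\in\mathcal{Z}$ with $(h_j(\zeta))_{j\ge1}=(\gamma,s,0,0,\dots)$. Equivalently, $A=A_z$ for some $z\in Z$ with $g(z)=s$. The last display also gives the injectivity.
\end{proof}

\section{Nonconvex Variational Problems with Integral Constraints}
\subsection{The Case for Bochner Integrals}
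Thinness involves only two controls at a time, whereas a relaxed control may mix a continuum of them. The following theorem shows that two are enough. Its proof starts from the extreme point argument of Lindenstrauss \cite{li66} and the density criterion for extreme measures of Douglas \cite{do64}.

\begin{thm}
\label{conv}
Under hypotheses $\mathrm{(H_1)}$--$\mathrm{(H_3)}$, if $(\Phi,U)$ is thin, then
$$
\RR:=\Bigl\{\int_T(\varphi_u,\Phi_u)d\mu\Bigm|u\text{ is a control}\Bigr\}
$$
is convex and weakly compact. Moreover, for every $x^*\in E^*$,
\begin{equation}
\label{e5}
\max_{(r,y)\in\RR}\{\langle x^*,y\rangle-r\}=\int_TH(t,x^*)d\mu.
\end{equation}
\end{thm}

\begin{proof}
Choose an integrable $\psi\ge1$ which bounds $|\varphi(t,\cdot)|$ and $\|\Phi(t,\cdot)\|$ on $U(t)$. Choose $x_1^*,x_2^*,\dots$ in the unit ball of $E^*$ which separate the points of $E$. Put
$$
J(r,y)=(r,\langle x_1^*,y\rangle,\langle x_2^*,y\rangle,\dots),\qquad \iota(t,a)=\psi(t)^{-1}J(\varphi(t,a),\Phi(t,a)).
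$$
Then $G(t)=\iota(t,U(t))$ is a compact subset of the cube $Q=\prod_{j\ge0}[-1,1]$. By Proposition \ref{sel}, $\mathrm{dist}(b,G(t))$ is Carath\'eodory on $T\times Q$. Let $\mathcal{Y}$ be the set of transition probabilities $\nu=(\nu_t)$ from $T$ to $Q$ with $\iint\mathrm{dist}(b,G(t))\nu_t(db)d\mu=0$. It is a weakly$^*$ compact convex subset of the dual of $L^1(\mu,C(Q))$. The map
$$
\pi(\nu)=\Bigl(\int_T\int_Q\psi(t)b_j\,\nu_t(db)d\mu\Bigr)_{j\ge0}
$$
is affine and continuous for the product topology. Every nonempty fiber of $\pi$ thus has an extreme point $\nu$. We claim that $\nu_t$ is a Dirac measure for a.e.\ $t$.

Let $\rho(dt,db)=\nu_t(db)\mu(dt)$. Consider the functions $\alpha(t)+\psi(t)l(b)$, where $\alpha\in L^1(\mu)$ and $l$ is a finite linear combination of coordinates. They are dense in $L^1(\rho)$. Otherwise some nonzero $h\in L^\infty(\rho)$ with $|h|\le1$ annihilates them, and $(1\pm h)\nu$ are distinct points of the fiber with midpoint $\nu$.

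Suppose that the claim fails. Using a countable base of $Q$, we find an open $B\subset Q$, a number $\delta>0$, and a set $S$ with $\mu(S)>0$ such that $\delta\le\nu_t(B)\le1-\delta$ on $S$. Let $\phi\in L^1_S$, extended by zero. By density, the function
$$
e(t,b)=\alpha(t)+\psi(t)l(b)-\phi(t)\chi_B(b)
$$
can be made arbitrarily small in $L^1(\rho)$. Note that
\begin{equation}
\label{e6}
\psi(t)(l(b)-l(b'))-\phi(t)=e(t,b)-e(t,b')\qquad(b\in B,\ b'\notin B).
\end{equation}
Average \eqref{e6} over $b$ and $b'$ with respect to the normalized restrictions of $\nu_t$ to $B$ and to $Q\setminus B$. This shows that $\phi$ lies within $\delta^{-1}\|e\|_{L^1(\rho)}$ of the span of a fixed countable subset of $L^1_S$, with one function for each coordinate of $Q$. Hence $L^1_S$ is separable.

Let $\{\phi_n\}_{n\ge1}$ list a countable dense subset of $L^1_S$, each element infinitely often. Choose corresponding $l_n$ and $e_n$ with $\|e_n\|_{L^1(\rho)}\le4^{-n}$. Put $\Xi=\sum_n2^n|e_n|$ and $\bar\Xi(t)=\int_Q\Xi(t,b)\nu_t(db)$, so that $\int_T\bar\Xi d\mu\le1$. For a.e.\ $t\in S$, both $G(t)\cap B$ and $G(t)\setminus B$ have $\nu_t$-measure at least $\delta$. Each therefore contains a point $b$ with $\Xi(t,b)\le\bar\Xi(t)/\delta$. By Proposition \ref{sel} there are controls $u,v$ such that $\iota(t,v(t))\in B$ and $\iota(t,u(t))\notin B$ are such points for a.e.\ $t\in S$. Now \eqref{e6} gives
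$$
\int_S\bigl|\psi(t)\,l_n\bigl(\iota(t,v(t))-\iota(t,u(t))\bigr)-\phi_n(t)\bigr|d\mu\le2^{1-n}\delta^{-1}.
$$
Thus $D_S(u,v)+\R(\varphi_v-\varphi_u)|_S$ is dense in $L^1_S$, and the annihilator of $D_S(u,v)$ in $L^\infty_S$ has dimension at most one. On the other hand, split $S$ into two sets of positive measure. Thinness provides a nonzero element of this annihilator supported in each of them. This contradiction proves the claim.

By the claim and Proposition \ref{sel}, $\nu_t=\delta_{\iota(t,u(t))}$ a.e.\ for some control $u$. Hence $\pi(\mathcal{Y})=J(\RR)$. Since $J$ is injective, linear, and continuous, the bounded set $\RR=J^{-1}(\pi(\mathcal{Y}))$ is closed and convex. Every continuous linear functional on $\R\times E$ attains its maximum on each $\Gamma(t)$. By Proposition \ref{sel}, this maximum is measurable in $t$ and is attained along a control. The functional therefore attains its supremum on $\RR$, and \eqref{e5} holds. By James's theorem \cite{ja64}, a bounded closed convex set with this property is weakly compact.
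\end{proof}

The consequences for \eqref{Px} follow from standard convex analysis. For saturated spaces, part (i) below is in \cite{sa19}. Part (ii) is a sequential multiplier rule in the spirit of \cite{th97}.

\begin{thm}
\label{tame}
Let $(\varphi,\Phi,U,C)$ be a primitive such that $(\Phi,U)$ is thin.
\begin{enumerate}[\rm(i)]
\item Problem \eqref{Px} has a solution whenever $\U_x\ne\emptyset$, and $V$ is convex and weakly lower semicontinuous.
\item A control $u\in\U_x$ solves \eqref{Px} if and only if there are $x_n^*\in E^*$ with
\begin{equation}
\label{amp}
\begin{aligned}
&\int_T\bigl[H(t,x_n^*)-\langle x_n^*,\Phi_u(t)\rangle+\varphi_u(t)\bigr]d\mu\to0,\\
&\sup_{y\in C+x}\Bigl\langle x_n^*,\int_T\Phi_ud\mu-y\Bigr\rangle\to0.
\end{aligned}
\tag{$\mathrm{AMP}$}
\end{equation}
\end{enumerate}
\end{thm}

\begin{proof}
(i) The set $\RR\cap(\R\times(C+x))$ is weakly compact, so the infimum is attained when this set is nonempty. The epigraph of $V$ is then $\RR+[0,\infty)\times(-C)$, which is convex and weakly closed.

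(ii) Put $\Psi(x^*)=\inf_{y\in C+x}\langle x^*,y\rangle-\int_TH(t,x^*)d\mu$. For every $u\in\U_x$, the two quantities in \eqref{amp} are nonnegative and their sum is $\int_T\varphi_ud\mu-\Psi(x_n^*)$. Hence $\Psi\le V(x)$, and it suffices to prove $\sup\Psi=V(x)$.

For $\varepsilon>0$, the closed convex set $N=(-\infty,V(x)-\varepsilon]\times(C+x)$ is disjoint from $\RR$. So there is $(\alpha,x^*)\in\R\times E^*$ with
$$
\sup_{(r,y)\in N}\{\alpha r-\langle x^*,y\rangle\}<\min_{(r,y)\in\RR}\{\alpha r-\langle x^*,y\rangle\}.
$$
Clearly $\alpha\ge0$, and $\alpha=0$ is impossible because $\U_x\ne\emptyset$. After normalizing $\alpha=1$, we obtain $\Psi(x^*)>V(x)-\varepsilon$ from \eqref{e5}.
\end{proof}

We now describe the opposite behavior.

\begin{dfn}
A primitive is \textit{universal} if the following holds. For every $k\in\N$, every Polish space $Z$, and every continuous $(c,g):Z\to[0,1]\times[0,1]^k$, there are an injective affine map $\xi:\R^k\to E$ and a homeomorphic embedding $z\mapsto u_z$ of $Z$ in $\M(T,X)$ such that
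$$
\U_{\xi(s)}=\{u_z\mid g(z)=s\}\quad(s\in\R^k),\qquad \int_T\varphi_{u_z}d\mu=c(z)\quad(z\in Z).
$$
\end{dfn}

\begin{dfn}
Let $\mathcal{F}=\{(x,u)\mid u\in\U_x\}\subset E\times\M(T,X)$. A \textit{Borel multiplier rule} for a primitive consists of a standard Borel space $\Lambda$ and a set $M\in\Bor(\mathcal{F})\otimes\Bor(\Lambda)$ with the following property: for $(x,u)\in\mathcal{F}$, the control $u$ solves \eqref{Px} if and only if $(x,u,\lambda)\in M$ for some $\lambda\in\Lambda$.
\end{dfn}

Both $\Lambda$ and $M$ may depend on the primitive in any way, and the multiplier need not act linearly or pointwise. For thin systems, \eqref{amp} is such a rule, with $\Lambda=(E^*)^\N$ and the weak$^*$ Borel structure on $E^*$. Indeed, $\int\varphi_ud\mu$ is continuous in the control $u$, the pairing $\langle x^*,x\rangle$ is jointly measurable, and the remaining terms of $\Psi$ are weakly$^*$ semicontinuous in $x^*$.

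\begin{prop}
\label{wild}
A universal primitive has the following properties, where $\xi$ denotes an injective affine map $\R^k\to E$.
\begin{enumerate}[\rm(i)]
\item Every Polish space is homeomorphic to the solution set of some \eqref{Px}.
\item For every analytic $A\subset[0,1]^k$ there is $\xi$ with $\xi^{-1}(\mathrm{dom}\,V)=A$. There is also $\xi$ such that $V\circ\xi=0$ on $[0,1]^k$ and $(\mathrm{P}_{\xi(s)})$ has a solution exactly for $s\in A$.
\item Every lower semianalytic $W:[0,1]^k\to[0,1]$ equals $V\circ\xi$ on $[0,1]^k$ for some $\xi$.
\item There is no Borel multiplier rule.
\end{enumerate}
\end{prop}

\begin{proof}
For (i), take $c=0$, $g=0$, and $x=\xi(0)$.

Every analytic $B\subset[0,1]\times[0,1]^k$ is the image of a Polish space under a continuous map $(c,g)$. For the corresponding $\xi$, the costs of the controls in $\U_{\xi(s)}$ form the set $\{r\mid(r,s)\in B\}$. For (ii), take first $B=\{0\}\times A$, and then the union of this set with $(0,1]\times[0,1]^k$. For (iii), take
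$$
B=\{(r,s)\mid W(s)\le r\}=\bigcap_{n\ge1}\bigcup_{q\in\Q}\{(r,s)\mid W(s)<q<r+1/n\}.
$$

For (iv), let $A\subset[0,1]$ be analytic and not Borel. Let $Z$ be the disjoint union of $[0,1]$ and a Polish space $Z'$. Put $c=1$ and $g(s)=s$ on $[0,1]$. Put $c=0$ on $Z'$, and let $g$ map $Z'$ continuously onto $A$. Then $s\mapsto(\xi(s),u_s)$ is continuous from $[0,1]$ to $\mathcal{F}$, and $u_s$ solves $(\mathrm{P}_{\xi(s)})$ exactly when $s\notin A$. Given a Borel multiplier rule, $[0,1]\setminus A$ would be the projection of the Borel set $\{(s,\lambda)\mid(\xi(s),u_s,\lambda)\in M\}$. It would then be analytic, contrary to Suslin's theorem.
\end{proof}

The main result of the paper is the following dichotomy.

\begin{thm}
\label{dich}
For every system $(\Phi,U)$, exactly one of the following holds.
\begin{enumerate}[\rm(i)]
\item Every primitive $(\varphi,\Phi,U',C)$ with $U'(t)\subset U(t)$ a.e.\ satisfies the conclusions of Theorems \ref{conv} and \ref{tame}.
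\item There is a universal primitive $(\varphi,\Phi,U',C)$ in which $U'(t)\subset U(t)$ a.e., each $U'(t)$ has at most two points, and $C$ is a closed linear subspace.
\end{enumerate}
Case {\rm(i)} occurs if and only if $(\Phi,U)$ is thin.
\end{thm}

\begin{proof}
The cases exclude each other by Proposition \ref{wild}. If $(\Phi,U)$ is thin, then so is every $(\Phi,U')$ with $U'\subset U$, and (i) holds.

Suppose that $(\Phi,U)$ is not thin. Choose $u,v,S$ with $\mu(S)>0$ such that $D=D_S(u,v)$ is dense in $L^1_S$, and put $\Delta=\Phi_v-\Phi_u$. Density implies that $L^1_S$ is separable and that $\Delta\ne0$ a.e.\ on $S$. Theorem \ref{univ} provides functions $F_n=\langle x_n^*,\Delta\rangle|_S$, $n\ge0$. Let $U'(t)=\{u(t),v(t)\}$ on $S$ and $U'(t)=\{u(t)\}$ elsewhere, and define
$$
\varphi(t,a)=\langle x_0^*,\Phi(t,a)-\Phi_u(t)\rangle,\qquad C=\bigcap_{n\ge1}\ker x_n^*.
$$
Then $(\varphi,\Phi,U',C)$ satisfies $\mathrm{(H_1)}$--$\mathrm{(H_4)}$. Its controls are the maps $u^A$, equal to $v$ on $A\in\Sigma_S(\mu)$ and to $u$ elsewhere. Since $u\ne v$ a.e.\ on $S$, the map $A\mapsto u^A$ is a homeomorphic embedding in $\M(T,X)$. The cost of $u^A$ is $\int_AF_0d\mu$.

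Given $(Z,c,g)$, take $w_s$ and $A_z$ from Theorem \ref{univ}, and set
$$
u_z=u^{A_z},\qquad \xi(s)=\int_T\Phi_ud\mu+\int_Sw_s\Delta\,d\mu.
$$
The map $\xi$ is affine and injective. We have $u^A\in\U_{\xi(s)}$ if and only if $\int_S(\chi_A-w_s)\Delta\,d\mu\in C$, that is, if and only if $A$ satisfies the equations in \eqref{e3}. Hence the primitive is universal.
\end{proof}

\begin{rem}
The classes of sets and functions in Proposition \ref{wild} cannot be enlarged for this primitive. Its controls form a Polish space on which both integrals are continuous. Its solution sets are therefore Polish, $\mathrm{dom}\,V$ is analytic, and $V$ is lower semianalytic.
\end{rem}

\begin{rem}
In case (ii) one cannot always take $C=\{0\}$. For the system $\Phi(t,a)=a\chi_{[0,t]}\in L^2[0,1]$, $a\in\{0,1\}$, on the Lebesgue interval, the integral determines the control.

On the other hand, the convex theory fails without any change of $U$, provided that $U$ has compact values and $\Phi(t,U(t))$ is integrably bounded. Take $U'$ and $C$ as in (ii), keep $U$, and use the cost $\min\{1,\mathrm{dist}(a,U'(t))\}$. The controls of cost zero are exactly the controls for $U'$. So every nonempty Polish space is a solution set. Also, the set of $x$ admitting a feasible control of cost zero is not Borel, whereas the conclusion of Theorem \ref{tame}(i) would make it closed.
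\end{rem}

We can now characterize saturation through optimality conditions. In the next theorem, $X$ ranges over all Polish spaces.

\begin{thm}
\label{sat}
Let $E$ be infinite dimensional. Then the following conditions are equivalent.
\begin{enumerate}[\rm(i)]
\item $(T,\Sigma,\mu)$ is saturated.
\item Every primitive admits a Borel multiplier rule.
\item The value function of every primitive is Borel.
\item For every $f\in L^1(\mu,E)$, the range $\{\int_Afd\mu\mid A\in\Sigma\}$ is Borel.
\item No primitive with $X=\{0,1\}$ and $C=\{0\}$ is universal.
\end{enumerate}
On the Lebesgue interval there is a universal primitive with $U(t)=X=\{0,1\}$, $C=\{0\}$, $\varphi(t,a)=aF_0(t)$, and $\Phi(t,a)=af(t)$, where $F_0$ is a polynomial and $f:[0,1]\to E$ is real analytic.
\end{thm}

\begin{proof}
Under (i) every system is thin. Conditions (ii)--(v) then follow from Theorems \ref{conv}, \ref{tame}, and \ref{dich}.

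If (i) fails, choose $S$ with $\mu(S)>0$ and $L^1_S$ separable. Apply Theorem \ref{univ} with $D=L^\infty_S$, and extend the $F_n$ by zero. Let $\{e_n\}$ be a normalized basic sequence in $E$, and choose $\varepsilon_n>0$ with $\varepsilon_n|F_n|\le2^{-n}$. Put $f=\sum_{n\ge1}\varepsilon_nF_ne_n$. For $w\in L^\infty_S$ we have $\int_Swfd\mu=0$ if and only if $\int_SwF_nd\mu=0$ for all $n\ge1$.

Let $U(t)=\{0,1\}$ on $S$ and $U(t)=\{0\}$ elsewhere. By \eqref{e3}, the primitive $(aF_0,af,U,\{0\})$ is universal, with $u_z=\chi_{A_z}$ and $\xi(s)=\int_Sw_sfd\mu$. Here $\mathrm{dom}\,V$ is the range in (iv). By Proposition \ref{wild}, conditions (ii)--(v) all fail.

For the last assertion, take $S=[0,1]$ and let $D$ be the space of polynomials. Choose $\varepsilon_n$ so that $\varepsilon_n|F_n|\le2^{-n}$ on the complex disk of radius $n$. Then $f$ extends to an entire function with values in the complexification of $E$.
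\end{proof}

\begin{rem}
In our universal primitives, both $\RR$ and $C$ have empty interior. Condition (ii) thus concerns optimality conditions without a constraint qualification. We do not claim that saturation is necessary for the maximum principle under the interiority hypothesis of \cite{sa19}.
\end{rem}

\subsection{The Case for Gelfand Integrals}
Let $\Phi$ now take values in $E^*$, let the right-hand side and $C$ lie in $E^*$, and read the constraint as a Gelfand integral. In $\mathrm{(H_1)}$ we require only that $\langle\Phi(\cdot,\cdot),x\rangle$ be Carath\'eodory for every $x\in E$. In $\mathrm{(H_3)}$ the sets $\Gamma(t)$ are weakly$^*$ compact, and in $\mathrm{(H_4)}$ the set $C$ is weakly$^*$ closed. Adjoint variables belong to $E$. Thinness is defined with the spaces $\{\langle\Phi_v-\Phi_u,x\rangle|_S\mid x\in E\}$, for controls such that $\|\Phi_u\|$ and $\|\Phi_v\|$ are integrable. Borel sets of right-hand sides refer to the norm topology.

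\begin{thm}
With these conventions, and with the weak$^*$ topology in place of the weak topology, Theorems \ref{conv}, \ref{tame}, \ref{dich}, and \ref{sat} and Proposition \ref{wild} hold in the dual $E^*$ of a separable Banach space.
\end{thm}

\begin{proof}
Exchange the roles of $E$ and $E^*$ in the proofs. Four points need comment. First, the spaces defining thinness are separable, being continuous images of $E$. Second, in Theorem \ref{conv} a dense sequence in the unit ball of $E$ serves as the separating family. Then $J$ is weakly$^*$ continuous, so the bounded set $\RR=J^{-1}(\pi(\mathcal{Y}))$ is weakly$^*$ compact by the Banach--Alaoglu theorem. Third, the separation in Theorem \ref{tame} takes place in the weak$^*$ topology and produces multipliers in $E$. Accordingly $\Lambda=E^\N$, and the pairing is jointly measurable because $E$ is separable. Fourth, in Theorem \ref{sat} the basic sequence is taken in $E^*$. The resulting $f$ is Bochner integrable, so its Bochner and Gelfand integrals agree.
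\end{proof}

\subsection{The Resource Allocation Problem}
We return to \eqref{P} on the Lebesgue interval. If $E=\R^n$ and $\varphi$ is bounded, continuous, and nonincreasing in its second variable, then \eqref{P} has a solution for every $x\ge0$ by \cite{ap65}. In infinite dimensions these assumptions place no restriction on the solution set beyond its being Polish.

\begin{thm}
\label{AP}
Let $E$ be an infinite-dimensional separable Banach lattice. There is a continuous $\varphi:[0,1]\times E_+\to[-1,0]$, nonincreasing and uniformly Lipschitz in its second variable, with the following property. For every Polish space $Z$ and every continuous $g:Z\to[0,1]$, there are $x_0,x_1\in E_+$ such that, for all $s\in[0,1]$, the solution set of \eqref{P} with $x=(1-s)x_0+sx_1$ is homeomorphic in the $L^1$-norm to $g^{-1}(s)$. In particular, the set of $s$ for which a solution exists can be any analytic subset of $[0,1]$.
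\end{thm}

\begin{proof}
Since $E$ is separable, it has a strictly positive functional $p\in E^*$. Since it is infinite dimensional, it contains pairwise disjoint nonzero positive vectors $e_n,e_n'$, $n\ge1$. Scale them so that $p(e_n)=p(e_n')$, $\sum_n(\|e_n\|+\|e_n'\|)<\infty$, and $p(e)=1$ for $e=\sum_n(e_n+e_n')$. Take polynomials $F_n$ from Theorem \ref{univ}, rescaled so that $|F_n|\le1$ on $[0,1]$ for $n\ge1$. Put
$$
\Delta(t)=\sum_{n\ge1}F_n(t)(e_n-e_n'),\qquad b(t)=e+\Delta(t).
$$
Then $b$ is continuous, $b(t)\ge0$, and $p(b(t))=1$. Moreover $\Delta\ne0$ a.e., because some $F_n$ with $n\ge1$ is a nonzero polynomial. Define
$$
\varphi(t,y)=-m(t,y)^2,\qquad m(t,y)=\max\{p(y\wedge e),\,p(y\wedge b(t))\}.
$$
This integrand has the stated regularity. We have $0\le m\le\min\{1,p(y)\}$, so $\varphi(t,y)\ge-p(y)$. Equality requires $m=p(y)\in\{0,1\}$, and by strict positivity it holds exactly when $y\in\{0,e,b(t)\}$. Hence, if $p(x)=1$, every feasible $f$ has cost at least $-1$. Its cost equals $-1$ exactly when $f=e+\chi_A\Delta$ for some $A$; the value $0$ is excluded because $\int_0^1p(f)dt=1$.

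Apply Theorem \ref{univ} with $k=1$ and $c=0$ to $Z$ with two isolated points $z^0,z^1$ added. Use the constraint map equal to $(1+g)/3$ on $Z$ and to $i$ at $z^i$. For $r\in[0,1]$ put $y_r=e+\int_0^1w_r\Delta\,dt$, so that $p(y_r)=1$. By disjointness, $\int_0^1(e+\chi_A\Delta)dt=y_r$ if and only if $A$ satisfies the equations in \eqref{e3} with parameter $r$. Thus the feasible allocations of cost $-1$ for $x=y_{(1+s)/3}$ form a set homeomorphic to $g^{-1}(s)$.

It remains to show that $y_r\ge0$ and that the infimum at $y_r$ is $-1$. Since $y_r$ is affine in $r$, we have $y_r=e+\int_0^1w\Delta\,dt$ with $w=(1-r)\chi_{A_{z^0}}+r\chi_{A_{z^1}}$. Given $N$, Proposition \ref{lyp} provides $A$ with $\int_AF_ndt=\int_0^1wF_ndt$ for $1\le n\le N$. The function
$$
f_N=e+\chi_A\sum_{n=1}^NF_n(e_n-e_n')+w\sum_{n>N}F_n(e_n-e_n')
$$
is nonnegative and has integral $y_r$. It lies uniformly within $\sum_{n>N}(\|e_n\|+\|e_n'\|)$ of $e+\chi_A\Delta$, so its cost tends to $-1$ as $N\to\infty$. The theorem follows with $x_0=y_{1/3}$ and $x_1=y_{2/3}$.
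\end{proof}

\end{document}
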